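# SLAMB Revisited: A Short Convergence Proof for Large Batch Training with Sparse Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

SLAMB (Xu et al., 2023) is a layer-wise adaptive optimizer in which nodes exchange a random subset of the gradient coordinates. Its main theorem states that it matches the $O(1/\sqrt T)$ non-convex rate of LAMB. We give a short proof of this bound with explicit constants. Each local update is an SGD step plus a bounded remainder with the same signs, so one algebraic identity replaces the usual analysis of sign errors.

The statement needs one qualification. If its assumptions are imposed only on node averages, as in the printed formulas, it is false, and we give a counterexample. We prove the full published bound when the nodes share an objective, and also when either of two averaged assumptions is read node by node. Under the printed formulas alone, we prove it with a heterogeneity term that cannot be dropped.

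## 1. Introduction

Training with very large batches often relies on layer-wise adaptive optimizers such as LAMB (You et al., 2020). On large clusters, the cost of exchanging gradients then limits the speedup. SLAMB (Xu et al., 2023) lowers this cost by averaging only a random fraction $k$ of the coordinates at each step, and averaging the models every $H$ steps. Theorem 4.1 of Xu et al. states that the convergence rate of LAMB is preserved.

The difficulty in proving this is that the step size of each coordinate depends on the stochastic gradient it multiplies. The existing proofs, for both LAMB and SLAMB, split each coordinate according to whether that gradient has the correct sign. They then estimate the probability of a wrong sign and the expectation of each part.

We show that none of these steps is needed. Our contributions are:

- We prove a deterministic inequality for a single local update (Lemma A.1). It needs no split on sign agreement, no sign probability, and no Markov or Young inequality.
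- We deduce the SLAMB bound by summing this inequality (Theorem 4.1). The expectation is taken once, at the end. The complete proof is Appendix A, and it uses no outside lemma. For one node it also gives the LAMB bound for $\beta_2>0$.
- We show that the published bound requires some agreement between the nodes (Proposition 4.2). We therefore cannot prove it under the most literal reading of its assumptions. Theorem 4.1(b) gives the corrected bound for that reading.

## 2. Related Work

**Layer-wise Adaptive Methods.** The closest work is Theorem 3 of You et al. (2020) and its extension by Xu et al. (2023). Both use the sign-error estimate of Bernstein et al. (2018), and Nado et al. (2021) follow the same route for Adam. From You et al. we keep the outer descent argument and the idea of bounding the effective step size from below. Zhong et al. (2021) bound a compressed variant of LAMB by the expected $\ell_1$ error and the bias of one estimator shared by all workers. Karimi et al. (2021) analyze a different, federated variant. We know of no other proof of the SLAMB theorem.

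**Pathwise Descent Inequalities.** The strategy of bounding progress by the gradient error before taking expectations is well established. Cutkosky & Mehta (2020) use it for normalized SGD. For sign updates, see Sun et al. (2023) and Yu et al. (2026, Lemma C.3). Those inequalities use the exact form of the update, whereas the LAMB direction depends on the whole gradient history. Lou & You (2026) handle a clipped, sample-dependent trust ratio by comparing it pointwise with its smallest value. Our decomposition is similar in spirit. It applies to coordinate-wise multipliers that have no upper bound.

**Heterogeneous Nodes.** Sign methods are known to fail when local objectives differ (Chen et al., 2019; Safaryan & Richtárik, 2019). Chen et al. (2021) give a three-node example in one dimension for naive local AMSGrad. Proposition 4.2 uses the same mechanism, adapted to random masks and to the assumptions of Xu et al.

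## 3. Motivation and Insights

Let $a$ be the true gradient, $p$ the estimate held by a node, and $w$ its update direction. In LAMB and SLAMB, $w_j=\gamma_jp_j$, where the multiplier $\gamma_j>0$ depends on $p$ and on the past.

**Averaging before comparing signs.** Equation (15) of Xu et al. treats the average of the updates as having the sign of the average of the estimates. This can fail, because each node has its own multipliers. In one dimension, the estimates $-1,-1,5$ have mean $1$, while their normalizations $-1,-1,1$ have mean $-1/3$. We therefore compare each node's update with $a$ first, and average afterwards.

**Subtracting an SGD step.** Two facts about the update suffice: all multipliers are at least a constant $\mu>0$, and $w$ is bounded. Write $w=\mu p+r$. Then $r$ is bounded and has the signs of $p$. Expanding the inner products gives

$$
\langle a,w\rangle=\mu\|a\|^2+\langle p,r\rangle+\langle a-p,\;r-\mu a\rangle. \tag{1}
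$$

The first term is the progress we want. The second is nonnegative. The third is at most a constant times $\|a-p\|_1$ in absolute value. The correlation between $\gamma$ and $p$ plays no role.

## 4. Algorithm

**Problem setup.** The objective is $f=\frac1n\sum_{i=1}^n f^{(i)}$ on $\mathbb R^d$, where node $i$ holds the smooth, possibly non-convex function $f^{(i)}$. The coordinates form $h$ layers of size $d/h$.

**Notations and definitions.**

- $z_j$ or $[z]_j$ is a coordinate of $z$, and $z^{(\ell)}$ is its block in layer $\ell$.
- $\|\cdot\|$ is the Euclidean norm. The product $\odot$, squares, roots and quotients of vectors are coordinate-wise, with $0/0=0$.
- A bar denotes the average over nodes, and $\neg M=\mathbf 1-M$ for a 0/1 vector $M$.
- $\mathbb E_t$ is expectation conditional on everything before step $t$.

### 4.1. SLAMB algorithm

The theorem of Xu et al. concerns their Algorithm 1 with $\beta_1=0$, $\lambda=0$, $\beta_3=1$, $0<\beta_2<1$ and a constant learning rate $\eta$. With these settings the algorithm is as follows.

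All nodes start from $x_1^{(i)}=x_1$ and $v_0^{(i)}=0$. At step $t$, node $i$ computes a gradient $g_t^{(i)}$ on a batch of size $b$, with $\mathbb E_tg_t^{(i)}=\nabla f^{(i)}(x_t^{(i)})$. The nodes share a mask $M_t$ with Bernoulli($k$) entries, independent of the past. For a fixed $\epsilon\ge0$, they compute

$$
\begin{aligned}
p_t^{(i)}&=M_t\odot\bar g_t+\neg M_t\odot g_t^{(i)},\\
v_t^{(i)}&=\beta_2v_{t-1}^{(i)}+(1-\beta_2)(p_t^{(i)})^2,\qquad
\hat v_t^{(i)}=v_t^{(i)}/(1-\beta_2^t),\\
u_t^{(i)}&=\frac{p_t^{(i)}}{\sqrt{\hat v_t^{(i)}}+\epsilon},\qquad
w_t^{(i,\ell)}=\tilde\phi_t^{(i,\ell)}\frac{u_t^{(i,\ell)}}{\|u_t^{(i,\ell)}\|},\\
x_{t+1}^{(i)}&=x_t^{(i)}-\eta\,w_t^{(i)}.
\end{aligned} \tag{2}
$$

Here $\tilde\phi_t^{(i,\ell)}$ is a value of the scaling function $\phi$, and only its range matters. Every $H$ steps, and at step $T$, the local models are replaced by their average.

### 4.2. Convergence analysis

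As in Xu et al., we track the virtual iterate $x_t=\frac1n\sum_ix_t^{(i)}$. Model averaging preserves it, so $x_{t+1}=x_t-\eta\bar w_t$ at every step. Their virtual gradient $\tilde g_t$ is a stochastic gradient at $x_t$, with $\mathbb E_t\tilde g_t=\nabla f(x_t)$.

**Assumptions.** We use the seven assumptions of their Appendix A.3, in the same order. They hold for all indices.

- **A1.** $|\nabla_jf^{(i)}(x)-\nabla_jf^{(i)}(y)|\le L_j^{(i)}|x_j-y_j|$ for all $x,y$.
- **A2.** $\mathbb E\,[g_t^{(i)}-\nabla f^{(i)}(x_t)]_j^2\le(\sigma_j^{(i)})^2/b$.
- **A3.** $\|g_t^{(i)}\|_\infty\le G$, where $G>0$.
- **A4.** $\mathbb E\,[\bar g_t-\tilde g_t]_j^2\le\epsilon_{H,k}^2/b$.
- **A5.** $0<\alpha_l\le\tilde\phi_t^{(i,\ell)}\le\alpha_u$.
- **A6.** $f$ has a global minimizer $x^*$.
- **A7.** $\mathbb E_t\bar g_t=\nabla f(x_t)$.

The factors $1/b$ are the mini-batch convention that Xu et al. introduce at their Equation (12). We write $\Delta=f(x_1)-f(x^*)$ and $\|\sigma^{(i)}\|_1=\sum_j\sigma_j^{(i)}$.

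Let $\Lambda_\ell$ be the largest $L_j^{(i)}$ over all nodes and all coordinates of layer $\ell$. We allow $\|L\|_1$ to be any positive number with $\|L\|_1\ge\sum_\ell\Lambda_\ell$. This covers both $h\max_{i,j}L_j^{(i)}$, which appears in their proof, and $\sum_j\max_iL_j^{(i)}$.

**Agreement between nodes.** Xu et al. introduce A7 as unbiasedness for every node $i$, but their formula constrains only the average. A4 also constrains only an average. Any one of the following conditions supplies the missing information about individual nodes.

- **C1.** $f^{(i)}=f$ for all $i$, as when all nodes sample from a common dataset.
- **C2.** A7 holds node by node: $\mathbb E_tg_t^{(i)}=\nabla f(x_t)$ for all $i$.
- **C3.** A4 holds with the average outside the square: $\frac1n\sum_i\mathbb E\,[g_t^{(i)}-\tilde g_t]_j^2\le\epsilon_{H,k}^2/b$.

When none of them holds, we measure the disagreement by

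$$
\zeta=\max_{t\le T}\frac1n\sum_{i=1}^n\mathbb E\|\nabla f^{(i)}(x_t)-\nabla f(x_t)\|_1 .
$$

**Convergence of SLAMB.**

**Theorem 4.1.** *Assume A1–A7, and let $\eta=\sqrt{2\Delta/(\alpha_u^2\|L\|_1T)}$ and $b=T$. Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le
\frac{\alpha_u}{\alpha_l}\sqrt{\frac{G^2d}{h(1-\beta_2)}}
\left[\sqrt{\frac{2\Delta\|L\|_1}{T}}+\frac1n\sum_{i=1}^n\frac{2\|\sigma^{(i)}\|_1}{\sqrt T}+R\right], \tag{3}
$$

*where $R$ may be chosen as follows.*

*(a) Under any one of C1, C2 and C3, $R=2d\,\epsilon_{H,k}/\sqrt T$. Under C1 or C2, even $R=0$.*

*(b) With no further condition, $R=2(1-k)\zeta$.*

Part (a) is bound (4) of Xu et al., taken in expectation as in their Theorem B.4. The hidden constant is $\alpha_u/\alpha_l$, and their $8$ under the square root becomes $2$. The bound holds for every $n$, $H$, $k$ and $T$, and it does not depend on $\epsilon$.

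The next result shows that A1–A7 alone give no bound that tends to zero. The term in part (b) therefore cannot be dropped.

**Proposition 4.2.** *Let $k=0.1$ and fix any $H\ge1$. There is a problem with $d=h=1$ and $n=3$ such that, for every $T\ge4H^2$ and with $\eta,b$ as in Theorem 4.1, A1–A7 hold with constants independent of $T$ and*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\ge\frac16\Big(1-\frac{25}{\sqrt T}\Big).
$$

This includes the default setting $k=0.1$, $H=100$ of Xu et al. The proofs are in Appendices A and B. Appendix C covers other readings of the algorithm and of the statement.

## 5. Conclusions

The SLAMB bound follows from one observation: each local update is an SGD step plus a bounded remainder with the same signs. This gives a descent inequality on every run, and only the gradient error remains to be estimated. The argument also shows that the relevant error is that of each node, which is why the nodes must agree. Like the original theorem, our result does not cover first-order momentum or weight decay.

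## References

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. In *ICML*, 2018.

Chen, X., Chen, T., Sun, H., Wu, Z. S., and Hong, M. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *arXiv:1906.01736*, 2019.

Chen, X., Li, X., and Li, P. Toward communication efficient adaptive gradient method. *arXiv:2109.05109*, 2021.

Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. In *ICML*, 2020.

Karimi, B., Li, X., and Li, P. Layer-wise and dimension-wise locally adaptive federated learning. *arXiv:2110.00532*, 2021.

Lou, Y. and You, Y. OrScale: Orthogonalised optimization with layer-wise trust-ratio scaling. *arXiv:2605.07815*, 2026.

Nado, Z., Gilmer, J. M., Shallue, C. J., Anil, R., and Dahl, G. E. A large batch optimizer reality check: Traditional, generic optimizers suffice across batch sizes. *arXiv:2102.06356*, 2021.

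Safaryan, M. and Richtárik, P. Stochastic sign descent methods: New algorithms and better theory. *arXiv:1905.12938*, 2019.

Sun, T., Wang, Q., Li, D., and Wang, B. Momentum ensures convergence of SIGNSGD under weaker assumptions. In *ICML*, PMLR 202:33077–33099, 2023.

Xu, H., Zhang, W., Fei, J., Wu, Y., Xie, T., Huang, J., Xie, Y., Elhoseiny, M., and Kalnis, P. SLAMB: Accelerated large batch training with sparse communication. In *ICML*, PMLR 202:38801–38825, 2023.

You, Y., Li, J., Reddi, S., Hseu, J., Kumar, S., Bhojanapalli, S., Song, X., Demmel, J., Keutzer, K., and Hsieh, C.-J. Large batch optimization for deep learning: Training BERT in 76 minutes. In *ICLR*, 2020.

Yu, D., Tao, H., Wan, Y., Luo, L., and Zhang, L. Sign-based optimizers are effective under heavy-tailed noise. *arXiv:2602.07425*, 2026.

Zhong, Y., Xie, C., Zheng, S., and Lin, H. Compressed communication for distributed training: Adaptive methods and system. *arXiv:2105.07829*, 2021.

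## A. Proof of Theorem 4.1

Set $\rho=\sqrt{1-\beta_2}$, $K=G\sqrt{d/h}\,/\rho$ and $\mu=\alpha_l/K$. Since $K\ge G$, we have $\mu G\le\alpha_u$.

**Lemma A.1.** *Let $p=p_t^{(i)}$ and $w=w_t^{(i)}$ for any step and node. If $\|a\|_\infty\le G$, then*

$$
\langle a,w\rangle\ge\mu\|a\|^2-2\alpha_u\|a-p\|_1 .
$$

*Proof.* We drop the indices $t,i$ and put $s=\sqrt{\hat v}+\epsilon$. By A3, the entries of all estimates lie in $[-G,G]$. The vector $\hat v$ is a weighted average of the squared estimates so far, and $p^2$ has weight at least $\rho^2$. Hence $\rho(|p_j|+\epsilon)\le s_j\le G+\epsilon$, and for any coordinates $j,m$,

$$
s_j|u_m|\le\frac{(G+\epsilon)|p_m|}{\rho\,(|p_m|+\epsilon)}\le\frac G\rho .
$$

A layer has $d/h$ coordinates, so $s_j\|u^{(\ell)}\|\le K$.

For $j$ in layer $\ell$ we have $w_j=\tilde\phi\,p_j/(s_j\|u^{(\ell)}\|)$, so $\mu p_j$ lies between $0$ and $w_j$. Thus $r=w-\mu p$ satisfies $p_jr_j\ge0$ and $|r_j|\le|w_j|\le\alpha_u$. It follows that $\langle p,r\rangle\ge0$ and $\|r-\mu a\|_\infty\le2\alpha_u$. Identity (1) gives the claim. □

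*Proof of Theorem 4.1.* If $\Delta=0$, the iterates stay at a minimizer, so assume $\Delta>0$. Write

$$
a_t=\nabla f(x_t),\qquad e_t=\frac1n\sum_i\|p_t^{(i)}-a_t\|_1 .
$$

By A3 and A7, $\|a_t\|_\infty\le G$.

**Descent.** Integrating A1 along a segment gives $f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\frac12\sum_\ell\Lambda_\ell\|z^{(\ell)}\|^2$. Take $x=x_t$ and $z=-\eta\bar w_t$, whose layers have norm at most $\eta\alpha_u$. Applying Lemma A.1 to each node yields

$$
f(x_{t+1})\le f(x_t)-\eta\mu\|a_t\|^2+2\eta\alpha_ue_t+\tfrac12\eta^2\alpha_u^2\|L\|_1 .
$$

Sum over $t$, use $f(x_{T+1})\ge f(x^*)$, divide by $\eta\mu T$ and substitute $\eta$. On every run,

$$
\frac1T\sum_{t=1}^T\|a_t\|^2\le\frac{\alpha_u}{\alpha_l}K\left[\sqrt{\frac{2\Delta\|L\|_1}{T}}+\frac2T\sum_{t=1}^Te_t\right]. \tag{4}
$$

**Gradient error.** Fix $t$. Write $g_t^{(i)}=c^{(i)}+\xi^{(i)}$, where either $c^{(i)}=\nabla f^{(i)}(x_t)$ for all $i$, or $c^{(i)}=\mathbb E_tg_t^{(i)}$ for all $i$. Both choices are determined by the past and satisfy

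$$
\bar c=a_t,\qquad \mathbb E\|\xi^{(i)}\|_1\le\|\sigma^{(i)}\|_1/\sqrt T .
$$

For the first choice, this follows from A2 and Cauchy–Schwarz. For the second, we also use A7 and the fact that the conditional mean minimizes the mean squared error. By (2),

$$
p_t^{(i)}-a_t=M_t\odot\bar\xi+\neg M_t\odot\xi^{(i)}+\neg M_t\odot(c^{(i)}-a_t).
$$

Since $\|M_t\odot\bar\xi\|_1\le\frac1n\sum_i\|M_t\odot\xi^{(i)}\|_1$ and the mask is independent of the past,

$$
\mathbb Ee_t\le\frac1n\sum_i\frac{\|\sigma^{(i)}\|_1}{\sqrt T}+\frac{1-k}{n}\sum_i\mathbb E\|c^{(i)}-a_t\|_1 . \tag{5}
$$

With the first choice, the last term is at most $(1-k)\zeta$, and it vanishes under C1. With the second choice, it vanishes under C2. Under C3 it is at most $d\,\epsilon_{H,k}/\sqrt T$, because the second choice gives $c^{(i)}-a_t=\mathbb E_t[g_t^{(i)}-\tilde g_t]$. Taking expectations in (4) and inserting (5) proves (a) and (b). □

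## B. Proof of Proposition 4.2

Take $\tilde\phi\equiv1$, $x_1=1$, exact local gradients, and

$$
f^{(1)}(x)=f^{(2)}(x)=\tfrac12x^2-2x,\qquad f^{(3)}(x)=\tfrac12x^2+4x .
$$

Then $f(x)=x^2/2$, $\Delta=1/2$, $\|L\|_1=1$ and $\eta=1/\sqrt T$. In one dimension $w_t^{(i)}=\operatorname{sign}(p_t^{(i)})$, whatever $\beta_2$ and $\epsilon$ are. The local models coincided at most $H-1$ steps ago, so

$$
|x_t^{(i)}-x_t|\le2(H-1)\eta<1. \tag{6}
$$

**The assumptions hold.** A1, A5 and A6 are immediate. Since $\bar g_t=\tilde g_t=x_t$, A7 holds, and A4 holds with $\epsilon_{H,k}=0$. By (6), A2 holds with $\sigma^{(i)}=2(H-1)$.

If $|x_t|>5$, then by (6) all local gradients and their average have the sign of $x_t$, so $x_t$ moves toward $0$. Hence $|x_t|\le6$ throughout, and A3 holds with $G=11$. Continuing $x^2/2$ linearly outside $[-7,7]$ makes the gradients globally bounded without changing the run.

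**The gradient stays large.** Suppose $|x_t|\le1$. By (6), the local gradients have signs $-,-,+$. With probability $0.9$ the mask is $0$, and $x_t$ increases by $\eta/3$. Otherwise it decreases by at most $\eta$. The expected increase is therefore at least $\eta/5$.

If $|x_t|>1$, the increase is at least $-\eta$. In both cases,

$$
\mathbb E_t[x_{t+1}-x_t]\ge\frac\eta5\,(1-6x_t^2).
$$

Summing over $t$ gives

$$
5\ge\mathbb Ex_{T+1}-x_1\ge\frac{\sqrt T}{5}\Big(1-\frac6T\sum_{t=1}^T\mathbb Ex_t^2\Big).
$$

Since $\nabla f(x_t)=x_t$, this is the claim. □

## C. Convergence analysis under other conventions

The proof of Theorem 4.1 does not use this appendix.

**In-place bias correction.** In (2) we use the standard Adam correction, for which the bound $\hat v\le G^2$ used by Xu et al. is valid. Read literally, their pseudocode and their Equation (7) feed the corrected value back:

$$
\hat v_t=\frac{\beta_2\hat v_{t-1}+(1-\beta_2)p_t^2}{1-\beta_2^t}.
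$$

In this version $\rho^2p_t^2\le\hat v_t\le S_tG^2$, where $S_0=0$ and $S_t=(\beta_2S_{t-1}+1-\beta_2)/(1-\beta_2^t)$. We have $S_1=1$, and $1\le S_t\le S_{t-1}/(1-\beta_2^t)$ for $t\ge2$ by induction. Hence $S_t\le P:=\prod_{\tau\ge1}(1-\beta_2^\tau)^{-1}<\infty$.

The proof of Lemma A.1 applies with $G\sqrt{S_t}$ in place of $G$. So the right side of (4) bounds $\frac1T\sum_tS_t^{-1/2}\|a_t\|^2$.

To remove the weights, sum the identity $S_t-1=\beta_2(S_{t-1}-1)+\beta_2^tS_t$ to get $\sum_{t=1}^T(S_t-1)\le P/(1-\beta_2)^2$. Also $1-S_t^{-1/2}\le S_t-1$ and $\|a_t\|^2\le dG^2$. Thus (3) holds with the additional lower-order term $dG^2P/((1-\beta_2)^2T)$. Proposition 4.2 is unchanged.

**Synchronized iterates only.** Suppose $H$ divides $T$ and we average only over $t\in\{H,2H,\dots,T\}$. For $|t-t'|\le H$, A1 gives

$$
\|a_t-a_{t'}\|\le H\eta\alpha_u\|L\|_1=H\sqrt{2\Delta\|L\|_1/T}.
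$$

So each of the full and restricted averages of $\|a_t\|^2$ is at most twice the other plus $4H^2\Delta\|L\|_1/T$. Both the rate and the counterexample carry over.

**Variance centered at the local iterate.** Assume C1, A1, A3, A5, A6 and $\|\nabla f\|_\infty\le G$. Assume A2 with $\nabla f(x_t^{(i)})$ in place of $\nabla f(x_t)$, and take $\|L\|_1=\sum_j\max_iL_j^{(i)}$. Inequality (4) still holds, since it used A7 only to bound $\|a_t\|_\infty$.

The triangle inequality gives $e_t\le\frac1n\sum_i\|g_t^{(i)}-a_t\|_1$. Moreover $\|x_t^{(i)}-x_t\|_\infty\le2(H-1)\eta\alpha_u$, so by A1,

$$
\mathbb Ee_t\le\frac1n\sum_i\frac{\|\sigma^{(i)}\|_1}{\sqrt T}+2(H-1)\sqrt{\frac{2\Delta\|L\|_1}{T}} .
$$

Hence (3) holds with $R=0$ and with the first term in brackets multiplied by $4H-3$. This version needs neither A4 nor A7.
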